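# GAUSSIAN WIDTH AND THE SMOOTHED COMPLEXITY OF THE ADVERSARIAL PROBLEM IN ROBUST OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage robust optimization depends on finding the scenario with the largest recourse cost. Data-driven methods search for it in small regions around observed scenarios. However, this adversarial problem is NP-hard no matter how small the regions are. We show that noise in the observations changes its complexity, and we identify the quantity that governs the change. Let the region be $z+U\subset\mathbb R^d$, where $z$ contains Gaussian noise of standard deviation $\sigma$, and let $w(U)$ be the Gaussian width of $U$. We give a deterministic algorithm for every finite linear programming recourse function and every zonotope $U$, including boxes and factor models. It always certifies the global maximum to a prescribed number of bits. With high probability, it finds an exact maximizer in time $\exp(\widetilde O(1+w(U)/\sigma))$. The time is polynomial when $w(U)/\sigma$ is at most any fixed negative power of the input size. Ellipsoids are covered to any inverse-polynomial accuracy. The exponent is optimal up to logarithmic factors: each convex set in a broad range requires $\exp(\Omega(w(U)/\sigma))$ recourse evaluations. For explicit linear programs, boxes and balls become NP-hard once $w(U)/\sigma$ is a positive power of $d$.

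## 1 INTRODUCTION

Two-stage robust optimization protects a decision against the worst scenario in an uncertainty set. Column-and-constraint generation (C&CG) finds such scenarios by repeatedly solving an adversarial problem (AP) (Zeng & Zhao, 2013). Under right-hand-side uncertainty, the AP maximizes a convex function. A local solution supplies a valid cut, but certifying the decision requires a global bound.

Recent methods build the uncertainty set from small neighborhoods of historical observations. Sample robust optimization averages their worst-case costs (Bertsimas et al., 2022). CUB-RO takes a union of ellipsoids around scenarios matched to the current context, with the aim of keeping the AP simple (Anonymous, 2026). Its experiments suggest that locality helps. The search over local sets reached its inner cap in none of 150 runs, whereas three competing representations reached it in every run.

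However, the theory does not explain this advantage. The decision bound for CUB-RO contains a separation error $\delta_{\mathrm{sep}}$, which is bounded a priori only by assuming that random restarts reach a good basin. Worst-case analysis cannot remove this assumption, because a hard instance can be rescaled into an arbitrarily small neighborhood. Such an instance needs a precisely placed center, whereas the centers here are random observations. This leads to our question: how local must an uncertainty set be for its AP to become tractable?

Our contributions are:

- We give a deterministic, certifying algorithm for the AP over any zonotope. The exponent of its smoothed running time is the Gaussian width divided by the noise level, up to logarithmic factors. No smoothness or sign condition is imposed on the recourse, which may have exponentially many pieces.
- We prove a matching oracle lower bound for each individual set in a broad range, and NP-hardness for explicit linear programs. The transition occurs at half-width $\sigma d^{-1\pm o(1)}$ for boxes and at radius $\sigma d^{-1/2\pm o(1)}$ for balls.
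- We obtain certified separation for CUB-RO with data-dependent radii, and quantify the cost of choosing first-stage decisions from the same data.

## 2 RELATED WORK

**Recourse approximation and separation.** Norm maximization over polytopes is NP-hard (Bodlaender et al., 1990), as is evaluating two-stage Wasserstein objectives (Hanasusanto & Kuhn, 2018; Xie, 2020). Xie gives tractable cases, including $\ell_1$ balls and boxes under a sign condition. Local decision rules are asymptotically optimal as the radius vanishes, under a feasibility condition (Bertsimas et al., 2022; Dai & Ho, 2026). Soft separation replaces the AP by a Markov chain (Xu & Jiang, 2026). Its guarantees involve a mixing constant, whose bound for uniform proposals can scale with the number of extreme scenarios. In contrast, we obtain global solutions at an explicit positive radius, without a basin or mixing assumption.

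**Smoothed global optimization.** Smoothed analysis was introduced by Spielman & Teng (2004). Beier & Vöcking (2006) use isolation lemmas to relate the smoothed complexity of binary problems to pseudopolynomial solvability. Kelner & Nikolova (2007) analyze quasi-concave minimization, and Onn & Rothblum (2004) maximize convex functions over polytopes with known edge directions. Both of these bounds are exponential in the rank of the objective. Ours allow full rank.

**Sampling and shattering.** Guessing a solution on a small sample goes back to Arora et al. (1999). We combine this idea with double sampling (Haussler & Welzl, 1987), the count of shattered sets (Pajor, 1985), and its halving argument for partial concepts (Alon et al., 2021). Our list-size bound adapts the separating trees of Mendelson & Vershynin (2003) and Rudelson & Vershynin (2006). The new ingredients are a bound on shattering by near-optimal recourse slopes and a reflection step that turns a correct guess into progress.

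## 3 PRELIMINARIES

**The adversarial problem.** Fix a first-stage decision $x$. We assume that the rational recourse program

$$Q(y)=\min_{\omega\ge0}\{q^\top\omega: W\omega\ge f-Ex-Dy\}=\max_{\ell\in\mathcal P}\ell(y) \tag{1}$$

is finite for every scenario $y\in\mathbb R^d$. Here $\mathcal P$ is the polyhedron of affine *pieces* $\ell(y)=a+b^\top y$ supplied by feasible dual solutions. We call $b$ the *slope* of $\ell$. Finiteness implies that the slopes are bounded. For a compact convex set $U$, define

$$h(b)=\max_{u\in U}b^\top u,\qquad V_z(\ell)=\ell(z)+h(b),\qquad H(z)=\max_{u\in U}Q(z+u)=\max_{\ell\in\mathcal P}V_z(\ell). \tag{2}$$

The *regret* of $u\in U$ against $b$ is $\psi_u(b)=h(b)-b^\top u\ge0$.

**Smoothed centers.** A center is *$\sigma$-smoothed* if $z=\bar z+\sigma\xi$, where $\xi\sim N(0,I_d)$ and $\bar z$ is arbitrary and independent of $\xi$. Neither $Q$ nor $U$ is perturbed. The Gaussian width is $w(U)=\mathbb E\,h(\xi)$. Algorithms read the bits of $z$ as needed, and running times omit factors polynomial in $\log(2+\|z\|)$. Unmarked norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences.

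**Conformal generators.** Following the conformal decompositions of Rockafellar (1969), we call $g_1,\dots,g_N$ *generators* of a polytope $U$ if they have the following property. For all $u,u'\in U$, there is $\lambda\in[0,1]^N$ such that

$$u'-u=\sum_j\lambda_jg_j,\qquad u+\sum_{j\in I}\lambda_jg_j\in U\quad\text{for every }I\subseteq\{1,\dots,N\}.$$

Given $u$ and $b$, apply this with $u'$ maximizing $b^\top u'$. The resulting $\lambda$ satisfies

$$\psi_u(b')\ge\sum_j\lambda_j(g_j^\top b')_+\quad\text{for all }b',\qquad\text{with equality at }b'=b. \tag{3}$$

Our parameter is

$$\kappa=\frac1\sigma\sum_{j=1}^N\|g_j\|. \tag{4}$$

A zonotope $U=\sum_i[-v_i,v_i]$ has generators $\pm2v_i$, obtained by changing one coefficient at a time. Since $w(U)=\sqrt{2/\pi}\sum_i\|v_i\|$, it has $\kappa\le6w(U)/\sigma$.

Budget sets also qualify. For $\Gamma\le d$, the set $\{\|u\|_\infty\le\rho,\ \|u\|_1\le\Gamma\rho\}$ is the image of $\{s\in[0,1]^{2d}:\sum_is_i=\Gamma\}$ under $s\mapsto\rho(s_i-s_{d+i})_i$. Transferring mass between pairs of coordinates of $s$ gives generators with $\kappa=O(d^2\rho/\sigma)$.

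## 4 MOTIVATION: LOCAL MAXIMA AROUND RANDOM CENTERS

Alternating ascent moves to the best scenario for the active piece and then finds the new active piece (Konno, 1976). Consider the pieces that are active on full-dimensional regions. For each, fix a maximizer $u_b$ of $b^\top u$ over $U$. Call the piece *stationary* if it is active at $z+u_b$.

**Proposition 1 (Number of stationary pieces).** *For every compact convex $U$ and $\sigma$-smoothed center, the expected number of stationary pieces is at most $\exp(w(U)/\sigma)$.*

An optimal piece is stationary, so this count suggests the correct exponent. It does not provide an algorithm. The optimal piece may be active on an exponentially small fraction of the set, and the count neither bounds the length of an ascent path nor certifies that the search is complete. We therefore search over slopes, where a few linear constraints can expose a piece that sampled scenarios would miss.

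## 5 METHODOLOGY

### 5.1 Pinning, reflection, and pruning

A *test* $\tau$ consists of a generator $g_\tau$ and an interval $[c',c]$ of width $\gamma_\tau=c-c'>0$. A slope $b$ is *high* on the test if $g_\tau^\top b\ge c$ and *low* if $g_\tau^\top b\le c'$. It may be neither. A set of slopes *shatters* a collection of tests if it realizes every high/low pattern on them.

Set $\eta=2^{-8}$, $A=2^{18}$, and

$$t_0=\sum_j\max_{\ell\in\mathcal P}(g_j^\top b)_+ .$$

By equation 3, every regret against a slope of $\mathcal P$ is at most $t_0$. We assume $t_0>0$, since otherwise every scenario is optimal.

At accuracy level $t$, the *prices* are the numbers $c=(\eta t/N)(1-\eta)^{-i}\le t_0$, for $i=0,1,\dots$. The family $\mathcal T_t$ contains one test with interval $[(1-\eta)c,c]$ for each generator and each price. Its weight is $\mu(\tau)=\min\{1,c/t\}$. For a set $S$ of slopes, define

$$Z_m(S)=\sum_{\substack{I\subseteq\mathcal T_t,\ |I|=m\\ S\text{ shatters }I}}\ \prod_{\tau\in I}\mu(\tau). \tag{5}$$

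*Pinning* a set $F$ of tests means restricting $\mathcal P$ to the polyhedron $\mathcal P_F$ of pieces whose slopes are high on all of $F$.

**Algorithm 1 (Pin, reflect, and prune).** Start with a list $\mathcal L$ containing one point of $U$. For the $J$ levels $t=t_0,t_0/2,\dots,2^{1-J}t_0$, perform these steps.

1. **Choose the number of pins.** Put $H_0=\max_{u\in\mathcal L}Q(z+u)$. Let $P$ contain the slopes of all pieces with $\ell(z+u)\ge H_0-2t$ for some $u\in\mathcal L$. Find the least $m\ge1$ such that
$$(4Am)^mZ_m(P)\le1/4. \tag{6}$$
2. **Pin and reflect.** For each $u\in\mathcal L$ and each $F\subseteq\mathcal T_t$ with $|F|\le Am$ and $\mathcal P_F\ne\emptyset$, compute
$$u^+\in\operatorname*{arg\,min}_{u'\in U}\ \max_{\ell\in\mathcal P_F}\ell(z+2u-u'). \tag{7}$$
Round these points as in Appendix A.3 and collect them in $\mathcal L^+$.
3. **Prune.** Put $H_1=\max_{u\in\mathcal L^+}Q(z+u)$. Scan $\mathcal L^+$ and keep $u$ if some $\ell\in\mathcal P$ satisfies
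$$\ell(z+u)\ge H_1-t/16,\qquad b^\top(u-u')\ge7t/16\quad\text{for every previously kept }u'. \tag{8}$$
Replace $\mathcal L$ by the kept points.

Finally, take the list element with the largest recourse cost and the slope $b$ of an optimal basic dual solution there. Return a maximizer $\hat u$ of $b^\top u$ over $U$.

Every subproblem is a linear program. In particular, equation 7 *minimizes* a convex polyhedral function. The algorithm does not need to know $\sigma$.

### 5.2 Complexity bounds

**Theorem 2 (Certified global separation).** *Let $U$ be a rational polytope, given as the projection of an explicit polyhedron together with generators. Let $n_0$ be the encoding length of the instance, and let $n\ge\max\{2,n_0,J,\kappa\}$.*

*(i) For every center $z$, Algorithm 1 returns $\hat u\in U$ with*

$$0\le H(z)-Q(z+\hat u)\le2^{1-J}t_0 .$$

*(ii) For a $\sigma$-smoothed center, with probability at least $1-\delta$, its running time is at most*

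$$\mathsf T(\delta)=\exp\!\big(C\kappa\log^3n+C\log n\,\log(n/\delta)\big). \tag{9}$$

*If $\kappa\le n^{-\alpha}$ for a fixed $\alpha>0$, one may instead take $\mathsf T(\delta)=(n/\delta)^{C_\alpha}$, where $C_\alpha$ depends only on $\alpha$.*

*(iii) For a $\sigma$-smoothed center and $J\ge(2n_0)^C+C\log((1+\kappa)/\delta)$, the returned scenario is an exact global maximizer with probability at least $1-\delta$.*

The next result shows that the dependence on Gaussian width is necessary.

**Theorem 3 (Lower bounds).** *Let $z\sim N(0,\sigma^2I_d)$.*

*(i) Let $U$ be any compact convex set with $r=\max_{u\in U}\|u\|>0$. Suppose that $w=w(U)$ satisfies $w\ge Cr$ and $r^2\le\sigma w$. Consider convex polyhedral functions whose pieces have $O(\log d)$-bit coefficients and slopes of norm at most $2\sqrt d$. They are accessed through an oracle returning an active piece. Any randomized algorithm that, for every such function, solves the AP within $w/10$ with probability at least $2/3$ needs*

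$$\tfrac1{20}\exp\!\big(w/(100\sigma)\big)-1$$

*queries in the worst case.*

*(ii) Fix $\alpha\in(0,1)$ and put $\rho=\sigma d^{\alpha-1}$. Let $U$ be the box $[-\rho,\rho]^d$ or the ball of radius $\rho\sqrt d$, so that $w(U)/\sigma=\Theta(d^\alpha)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves the AP within $\rho/10$ with probability at least $2/3$ for every explicit recourse program.*

Part (i) includes every set with $r\le\sigma$ and $w\ge C\sigma$. In large dimension, it also includes cubes of half-width up to $\sigma/2$ and balls of radius up to $\sigma\sqrt d/2$.

Algorithm 1 can be run in this oracle model with polynomial overhead, by the equivalence of optimization and separation for rational polyhedra (Grötschel et al., 1988). Hence, for each zonotope in this range, the logarithm of the query complexity is $w(U)/\sigma$ up to polylogarithmic factors and additive terms.

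### 5.3 Separation within the C&CG framework

In the coordinates defined by its scaling matrix, the CUB-RO set is $\bigcup_{i=1}^K(z_i+r_i\mathbb B)$, where $\mathbb B$ is the unit ball. We assume that this matrix is fixed independently of the retrieved scenarios. The radii may depend on the data in any way, subject to a fixed bound $r_i\le\bar r$.

Let $1/\epsilon\ge2$ be an integer. There is a zonotope $\mathcal Z$ with $O(d\epsilon^{-2}\log(1/\epsilon))$ segments and $(1-\epsilon)\mathbb B\subseteq\mathcal Z\subseteq\mathbb B$. Random directions give one with high probability (Figiel et al., 1977). Fix a rational such $\mathcal Z$. Round $r_i$ down to a multiple $r_i'$ of $\epsilon\bar r$, and run Algorithm 1 on each $z_i+r_i'\mathcal Z$ with $J=\lceil\log_2(12\sqrt d/\epsilon)\rceil$.

**Corollary 4 (Separation for local unions).** *Suppose the recourse cost is $L$-Lipschitz in the scenario. For every decision and every data set, the best returned scenario has separation error $\delta_{\mathrm{sep}}\le3\epsilon L\bar r$.*

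*Suppose also that, given the contexts, the centers are independent and $\sigma$-smoothed. Fix a finite set $\mathcal X_0$ of decisions and an integer $k\ge1$. With probability at least $1-\delta$, simultaneously for all $x\in\mathcal X_0$, fewer than $k$ components take longer than*

$$\mathsf T\Big(\frac\epsilon K\big(\delta/|\mathcal X_0|\big)^{1/k}\Big). \tag{10}$$

*Here $\kappa=6\bar r\sqrt d/\sigma$, and $n$ is a common size bound for these instances.*

The first statement controls the separation term in Theorem 7 of Anonymous (2026). The second allows C&CG to choose decisions adaptively from $\mathcal X_0$. Taking $k=1$ covers every component and adds $O(\log n\log|\mathcal X_0|)$ to the exponent. Taking $k\ge\log|\mathcal X_0|$ removes this addition for all but $k-1$ components. Some cost of adaptivity is unavoidable: if the recourse has the form $Q_0(y-x)$, the decision $x=z_i$ cancels the noise in component $i$.

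CUB-RO sets $r_i$ to $\widehat\beta$ times the distance to the nearest other center. For Gaussian centers with a common mean and $\log K=o(d)$, this distance is about $\sigma\sqrt{2d}$. The parameter $\kappa$ is then of order $\widehat\beta d$.

## 6 CONCLUSION

For zonotopes around noisy observations, the smoothed complexity of the AP is governed by Gaussian width measured in units of the noise. The same holds for ellipsoids at inverse-polynomial accuracy. Thus local uncertainty sets have a computational advantage that worst-case analysis cannot detect.

The constants in Algorithm 1 are far too large for direct use, and we do not bound the number of outer C&CG iterations. For budget sets our parameter exceeds the Gaussian width, and their exact threshold remains open.

## A SUPPLEMENTARY METHOD AND THEORY

### A.1 Shattering by near-optimal slopes

Let $S_t(z)$ be the set of slopes of pieces with $V_z(\ell)\ge H(z)-t$.

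**Lemma 5 (Shattering probability).** *Fix a collection $I$ of $m$ tests. If $S_t(z)$ shatters $I$ for some $z$, then the directions $g_\tau$, $\tau\in I$, are linearly independent. For a $\sigma$-smoothed center,*

$$\Pr\{S_t(z)\text{ shatters }I\}\le\frac1{m!}\prod_{\tau\in I}\frac{2t\|g_\tau\|}{\sigma\gamma_\tau}. \tag{11}$$

*Proof.* If $b\in S_t(z)$, then $H(z')\ge H(z)-t+b^\top(z'-z)$. Adding the corresponding inequality for $b'\in S_t(z')$ gives

$$(b-b')^\top(z'-z)\le2t .$$

Suppose both sets shatter $I$ and $z'-z=\sum_\tau y_\tau g_\tau$. Choose $b$ to be high where $y_\tau\ge0$ and low elsewhere. Choose $b'$ with the opposite pattern. Then

$$\sum_\tau\gamma_\tau|y_\tau|\le2t. \tag{12}$$

Taking $z'=z$ and rescaling $y$ rules out a linear dependence.

By equation 12, the event meets each translate of $\operatorname{span}\{g_\tau\}$ inside a cross-polytope. Hadamard's inequality bounds its $m$-dimensional volume by $\frac{(4t)^m}{m!}\prod_\tau\|g_\tau\|/\gamma_\tau$. Given $\bar z$ and the orthogonal component of the noise, the density on this translate is at most $(2\pi\sigma^2)^{-m/2}$. Since $4/\sqrt{2\pi}<2$, equation 11 follows. □

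We also need finer tests. Split the interval of each $\tau\in\mathcal T_t$ into $k$ equal parts, and give each resulting *subtest* the weight $\mu(\tau)$. Define $Z_m^{(k)}$ by equation 5 for these subtests, so that $Z_m^{(1)}=Z_m$.

There are $O(\log(2N))$ prices below $t$, and the remaining prices grow geometrically. Hence $\sum_c\min\{1,t/c\}=O(\log(2N))$, and

$$\sum_{\tau\in\mathcal T_t}\mu(\tau)\frac{8t\|g_\tau\|}{\sigma\gamma_\tau}=\frac{8\kappa}{\eta}\sum_c\min\{1,t/c\}\le\kappa_1:=C\kappa\log(2N).$$

Subdivision multiplies the number of tests by $k$ and divides their widths by $k$. Summing equation 11 over unordered collections therefore gives

$$\mathbb E\,Z_m^{(k)}(S_{4t}(z))\le\frac{(k^2\kappa_1)^m}{(m!)^2}. \tag{13}$$

### A.2 Pins, progress, and list size

The results in this subsection hold for every center $z$.

**Lemma 6 (Few pins suffice).** *Suppose $P$ and $m$ satisfy equation 6. Let $p$ be a measure on $\mathcal T_t$ with total mass at most one and $p\le2\mu$. There is $F\subseteq\operatorname{supp}p$ with $|F|\le Am$ such that every $b\in P$ that is high on all of $F$ satisfies*

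$$p\{\tau:b\text{ is low on }\tau\}\le\eta .$$

*Proof.* Complete $p$ to a probability measure with a dummy test on which every slope is high. Put $M=Am$ and draw $2M$ independent tests. Let $\mathcal E$ be the event that some $b\in P$ is high on the first $M$ draws and low on at least $\eta M/2$ of the last $M$.

Suppose the conclusion fails. For each outcome of the first half, some $b\in P$ is then high on that half and low on mass exceeding $\eta$. Chebyshev's inequality for the second half gives $\Pr(\mathcal E)\ge1/2$.

The probability that $P$ shatters some $m$ sample positions is at most

$$\binom{2M}{m}m!\,2^mZ_m(P)\le(4M)^mZ_m(P)\le1/4 .$$

Fix a sample for which this does not happen. For $S\subseteq P$, let $s(S)$ count the sets of positions shattered by $S$, including the empty set when $S\ne\emptyset$. Then $s(P)\le(2eA)^m\le2^{21m}$.

At any position, the high and low parts of $S$ satisfy

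$$s(S)\ge s(S_{\rm high})+s(S_{\rm low}). \tag{14}$$

Indeed, a set shattered by either part omits this position and is shattered by $S$. If both parts shatter it, then $S$ also shatters its union with this position.

We now encode each $b\in P$. Start with $S=P$ and scan the positions. Predict the label whose part has the larger value of $s$, breaking ties in a fixed way. If $b$ has the opposite label, record a mistake and replace $S$ by the part containing $b$. Otherwise leave $S$ unchanged. Each mistake at least halves $s(S)$, so there are at most $21m$ mistakes.

The mistake positions determine all predictions. Reversing the mistaken predictions gives a complete labeling that agrees with $b$ wherever $b$ is high or low. The number of labelings obtained is at most

$$\sum_{i\le21m}\binom{2M}{i}\le(2eA)^{21m}\le2^{441m}.$$

Swap positions $i$ and $M+i$ independently with probability $1/2$. This preserves the sampling distribution. After the swaps, a fixed labeling has no low label in the first half and at least $\eta M/2=512m$ in the second with probability at most $2^{-512m}$. Thus $\Pr(\mathcal E)\le1/4+2^{-71m}<1/2$, a contradiction. □

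Fix an optimal piece $\ell^*$ in equation 2, with slope $b^*$. Write $H=H(z)$ and $V=V_z$. We will repeatedly use the identity $\ell(z+u)=V(\ell)-\psi_u(b)$.

**Lemma 7 (Progress in one round).** *Suppose that some $u\in\mathcal L$ has $\psi_u(b^*)\le t$ at the start of level $t$. Then $P\subseteq S_{3t}(z)$ and $H_1\ge H-t/16$. After pruning, some list element has regret at most $t/2$ against $b^*$.*

*Proof.* We have $H-t\le H_0\le H$, which gives $P\subseteq S_{3t}(z)$.

Take $\lambda$ from equation 3 for $(u,b^*)$ and put $x_j=g_j^\top b^*$. For each $j$ with $x_j\ge\eta t/N$, let $\tau_j$ be the test with generator $g_j$ and the largest price $c_j\le x_j$. Then $b^*$ is high on $\tau_j$, and $c_j>(1-\eta)x_j$. The measure $p(\tau_j)=\lambda_jx_j/t$ has total mass at most one and satisfies $p\le2\mu$.

Let $F$ be given by Lemma 6, so that $\ell^*\in\mathcal P_F$. Let $u^+$ solve equation 7 for $(u,F)$. By linear programming minimax, its optimal value is

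$$\max_{\ell\in\mathcal P_F}\{\ell(z)+2b^\top u-h(b)\}=\max_{\ell\in\mathcal P_F}\{V(\ell)-2\psi_u(b)\}.$$

Let $\ell$, with slope $b$, attain this maximum. Then

$$H-2\psi_u(b^*)+\psi_{u^+}(b^*)=\ell^*(z+2u-u^+)\le V(\ell)-2\psi_u(b). \tag{15}$$

The left side is at least $H-2t$, and the right side is at most $\ell(z+u)$. Hence $b\in P$. By the choice of $F$, it is low on $p$-mass at most $\eta$.

Whenever $b$ is not low on $\tau_j$, we have $g_j^\top b>(1-\eta)^2x_j\ge(1-2\eta)x_j$. Now compare $b$ with $b^*$ in equation 3. The indices with $x_j<\eta t/N$ lose at most $\eta t$. The low tests lose at most $\eta t$, and the other tests lose at most $2\eta t$. Therefore $\psi_u(b)\ge\psi_u(b^*)-4\eta t$.

Since $V(\ell)\le H$, equation 15 yields $\psi_{u^+}(b^*)\le8\eta t=t/32$. Rounding adds at most $t/32$. Thus some $v\in\mathcal L^+$ has $\psi_v(b^*)\le t/16$, and $H_1\ge H-t/16$.

The piece $\ell^*$ satisfies the first condition in equation 8 for $v$. Either $v$ is kept, or a kept $u'$ satisfies $b^{*\top}(v-u')<7t/16$. In the second case, $\psi_{u'}(b^*)<t/2$. □

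**Lemma 8 (List size).** *Under the hypothesis of Lemma 7, suppose pruning keeps at least $\Lambda\ge4$ points, where $\Lambda$ is an integer. With $k=2\lceil\log_2\log_2\Lambda\rceil+1$,*

$$\sum_{m\ge0}(20\ln\Lambda)^mZ_m^{(k)}(S_{3t}(z))\ge\sqrt\Lambda/2. \tag{16}$$

*Proof.* For each of the first $\Lambda$ kept points $u$, choose a piece witnessing equation 8. It has $\ell(z+u)\ge H-t/8$. Its slope therefore lies in $S_{3t}(z)$ and satisfies $\psi_u(b)\le t/8$.

*Separating pairs.* Let $u'$ be kept before $u$, with witness slopes $b'$ and $b$. Then $\psi_{u'}(b)\ge7t/16$ and $\psi_{u'}(b')\le t/8$. Apply equation 3 to $(u',b)$ and put $x_j=g_j^\top b$. In the sum $\sum_j\lambda_j(x_j)_+$, indices with $g_j^\top b'>x_j/2$ contribute at most $t/4$. Indices with $x_j<\eta t/N$ contribute at most $\eta t$. Since $\lambda_j\le1$, the remaining indices have $\sum_jx_j\ge t/8$.

For each remaining index, take the test with the largest price at most $x_j$. On this test $b$ is high and $b'$ is low, because $(1-\eta)^2>1/2$. These separating tests have total weight at least $(1-\eta)/8>1/10$.

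Sample each test of $\mathcal T_t$ independently with probability $\min\{1,20\mu(\tau)\ln\Lambda\}$. A given pair remains unseparated with probability at most $\Lambda^{-2}$. Hence the sample separates all pairs with probability at least $1/2$.

*Counting shattered sets.* Fix a separating sample. For a set $S$ of witness slopes, let $s(S)$ count the shattered collections of subtests of sampled tests. We prove by induction that $s(S)\ge\sqrt{|S|}$. This is immediate for $|S|=1$.

Otherwise, choose a sampled test separating two elements of $S$, and order its subtests from left to right. Let $l_i$ and $r_i$ be the fractions of $S$ that are low and high on subtest $i$. We have $l_1,r_k\ge1/\Lambda$ and $l_{i+1}+r_i\ge1$.

Suppose $\sqrt{l_i}+\sqrt{r_i}<1$ for every $i$. Then

$$l_{i+1}\ge1-\sqrt{r_i}>\sqrt{l_i},\qquad r_{i-1}\ge1-\sqrt{l_i}>\sqrt{r_i}.$$

By the choice of $k$, both fractions are at least $1/2$ at the middle subtest. This is a contradiction.

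Hence some subtest has $\sqrt{l_i}+\sqrt{r_i}\ge1$. Its high and low parts are nonempty proper subsets of $S$. Equation 14 and the induction hypothesis give $s(S)\ge\sqrt{|S|}$.

The expected number of shattered collections in the sample is therefore at least $\sqrt\Lambda/2$. By the linear independence in Lemma 5, the subtests of a shattered collection come from distinct tests. The same expectation is thus at most the left side of equation 16. □

### A.3 Proofs of the upper bounds

**Finite precision.** Choose a rational bound $L_1$ on $\|b\|_1$ over all slopes. Given $u^+$, round its coordinates to a grid of spacing $\zeta=t/(64L_1)$, obtaining $\tilde u$. Replace $u^+$ by a vertex of $\{u\in U:\|u-\tilde u\|_\infty\le\zeta\}$. This changes every regret by at most $2\zeta L_1=t/32$, and prevents encoding lengths from compounding across rounds.

We run the algorithm on a rational center $\tilde z$ with $|b^\top(z-\tilde z)|\le2^{-J-1}t_0$ for all slopes. At every level, $S_{3t}(\tilde z)\subseteq S_{4t}(z)$.

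*Proof of Theorem 2.* The initial list satisfies the hypothesis of Lemma 7. Step 1 always terminates, because $Z_m=0$ for $m>|\mathcal T_t|$. After $J$ rounds, some list element is within $2^{-J}t_0$ of optimal at $\tilde z$. The final ascent step does not decrease the value. Passing from $\tilde z$ to $z$ adds at most $2^{-J}t_0$, proving (i).

For (ii), note that the levels and tests do not depend on the center. Equation 13, Markov's inequality, and $m!\ge(m/e)^m$ show that, at any given level and for any given $m$,

$$\Pr\{\text{equation 6 fails}\}\le\frac{4(4Am\kappa_1)^m}{(m!)^2}\le(C\kappa_1/m)^m .$$

Let $m^*$ be the least positive integer for which the last expression is at most $\delta/(2J)$. In general,

$$m^*=O(\kappa\log n+\log(n/\delta)).$$

If $\kappa\le n^{-\alpha}$, then $\kappa_1=O_\alpha(n^{-\alpha/2})$ and $m^*=O_\alpha(1+\log(1/\delta)/\log n)$.

Next use Lemma 8, equation 13, and $\sum_my^m/(m!)^2\le e^{2\sqrt y}$. At any level,

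$$\Pr\{\text{at least }\Lambda\text{ points are kept}\}\le2\Lambda^{-1/2}\exp\!\big(2k\sqrt{20\kappa_1\ln\Lambda}\big).$$

Since $k=O(\log\log\Lambda)$, this is at most $\delta/(2J)$ for some $\Lambda$ with

$$\log\Lambda=O\big(\kappa_1\log^2(2+\kappa_1)+\log(n/\delta)\big).$$

By a union bound, with probability at least $1-\delta$, every round uses $m\le m^*$ and keeps fewer than $\Lambda$ points. There are $O(N(J+\log N))$ tests per level. Deciding whether $m$ tests are shattered takes at most $2^m|\mathcal L|$ linear programs. The total time is therefore $n^{O(m^*)}\Lambda^{O(1)}$, which gives both bounds in (ii).

For (iii), the piece selected in the last step has $V_z(\ell)\ge H(z)-2^{1-J}t_0$. There are $2^{\mathrm{poly}(n_0)}$ basic pieces, and their distinct slopes differ by at least $2^{-\mathrm{poly}(n_0)}$. Also, $t_0\le2^{\mathrm{poly}(n_0)}$ and $\sigma\ge2^{-\mathrm{poly}(n_0)}/\kappa$.

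Given $\bar z$, the difference $V_z(\ell)-V_z(\ell')$ is Gaussian with standard deviation $\sigma\|b-b'\|$. For the stated $J$, a union bound shows that, with probability at least $1-\delta$, no two basic pieces with distinct slopes have values within $2^{1-J}t_0$. The selected piece then has the slope of an optimal piece. Consequently $Q(z+\hat u)=H(z)$. □

*Proof of Corollary 4.* We have $r_i'\mathcal Z\subseteq r_i\mathbb B\subseteq r_i'\mathcal Z+2\epsilon\bar r\mathbb B$. Replacing the ball therefore loses at most $2\epsilon L\bar r$. Since $w(\mathcal Z)\le\sqrt d$, we have $t_0\le6L\bar r\sqrt d$. Theorem 2(i) adds at most $\epsilon L\bar r$.

Let $\delta'$ be the argument of $\mathsf T$ in equation 10. For fixed $x$, call center $i$ *bad* if the time exceeds $\mathsf T(\delta')$ for at least one of the $1/\epsilon$ positive grid radii. This event depends only on $z_i$ and has probability at most $\delta'/\epsilon$. By independence, the probability of at least $k$ bad centers is at most $(K\delta'/\epsilon)^k=\delta/|\mathcal X_0|$. A union bound over $\mathcal X_0$ completes the proof. □

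*Proof of Proposition 1.* Condition on $\bar z$ and let $\phi$ be the density of $z$. The regions $R_b$ on which the pieces are active have disjoint interiors. The expected count is

$$\sum_b\int_{R_b}\phi(y-u_b)\,dy\le\int\sup_{u\in U}\phi(y-u)\,dy=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(y,U/\sigma)^2/2}\,dy .$$

McMullen's inequality for the Wills functional states that the last expression is at most $e^{w(U/\sigma)}$ (McMullen, 1991; see Mourtada, 2023, for this normalization). □

### A.4 Proofs of the lower bounds

The first construction adapts the random polytopes of Nazarov (2003) and the hidden-vertex argument of Brieden et al. (2001).

*Proof of Theorem 3(i).* We may assume $w\ge\sigma$, since the bound is otherwise trivial. From $w\le r\sqrt d$ and the hypotheses, we obtain $d\ge C^2$, $w\le\sigma d$, and $r\le\sigma\sqrt d$. Put

$$\theta=\sqrt d/5,\qquad\Delta=\frac{w}{10\sigma\sqrt d}\le\theta/2 .$$

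Using a fine net of the sphere, choose a polyhedral norm $Q_0$ with

$$(\theta+\Delta/20)\|y\|\le Q_0(y)\le(\theta+\Delta/10)\|y\| .$$

Let $\overline\Phi$ be the standard normal tail. Draw $M=\lceil10/\overline\Phi(\theta-\Delta)\rceil$ independent standard Gaussian vectors $b_i$. Round each to a vector $\tilde b_i$ within distance $\Delta/20$, and discard those with $\|\tilde b_i\|>2\sqrt d$. Let $Q$ be the maximum of $Q_0$ and the remaining functions $\tilde b_i^\top y$. Since $\Delta\ge1/(10\sqrt d)$, all coefficients can have $O(\log d)$ bits.

If $Q(y)>Q_0(y)$, then some $b_i$ has $b_i^\top y>\theta\|y\|$. Using $\overline\Phi(s+\Delta)\le e^{-s\Delta}\overline\Phi(s)$, every fixed $y$ therefore satisfies

$$\Pr\{Q(y)>Q_0(y)\}\le M\overline\Phi(\theta)\le11e^{-\Delta\theta/2}=11e^{-w/(100\sigma)}. \tag{17}$$

We next show that a near-maximizer must be such a point. Put $\hat z=z/\|z\|$. With probability at least $1-e^{-10}$, some $b_i$ has $b_i^\top\hat z\ge\theta-\Delta$. Let $b$ be the first one. Its component orthogonal to $\hat z$ is standard Gaussian, and its parallel component is a standard normal variable conditioned to exceed $\theta-\Delta$. By rotational invariance, its direction is uniformly distributed.

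For a standard Gaussian $\xi$, the Poincaré inequality gives $\operatorname{Var}h(\xi)\le r^2$ and $\operatorname{Var}\|\xi\|\le1$. Thus, for a uniform unit vector $v$, the ratio $\sqrt d\,h(v)/w$ is arbitrarily concentrated near one when $C$ is large. For large enough $C$, with probability at least $0.9$, the vector $b$ exists and

$$0.9\le\frac{\|z\|}{\sigma\sqrt d}\le1.1,\qquad h(\hat z)\le\frac{1.1w}{\sqrt d},\qquad\|b\|\le1.5\sqrt d,\qquad h(b)\ge0.8w .$$

On this event, $b$ is not discarded and $\|z+u\|\le2.1\sigma\sqrt d$ for every $u\in U$. Hence

$$H(z)\ge(\theta-\Delta)\|z\|+0.8w-0.011w\ge\theta\|z\|+0.6w .$$

Meanwhile, $\|z+u\|\le\|z\|+h(\hat z)+r^2/(2\|z\|)$ gives

$$\max_{u\in U}Q_0(z+u)\le\theta\|z\|+0.22w+0.12w+0.021w\le\theta\|z\|+0.4w .$$

A successful output must therefore have $Q>Q_0$.

Let the oracle answer as it would for $Q_0$ whenever $Q=Q_0$. When an algorithm with $T$ queries is run on $Q_0$, its queries and output are independent of the $b_i$. The run on $Q$ is identical until one of these points has $Q>Q_0$. By equation 17, the success probability is at most $0.1+11(T+1)e^{-w/(100\sigma)}$. Requiring this to be at least $2/3$ proves the bound. □

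*Proof of Theorem 3(ii).* Take a formula on $p$ variables with exactly three literals per clause. Choose $d=\mathrm{poly}(p)$ with $d^\alpha\ge600p^2$. Choose disjoint coordinate groups $G_1,\dots,G_p$ of size $g=\lfloor d/p\rfloor$.

Let $R\subseteq[-1,1]^p$ be defined by requiring the three signed literal values in every clause to sum to at least $-1$. It contains the origin and all satisfying sign vectors. The parity polytope

$$\Pi=\operatorname{conv}\Big\{\Big(v,\prod_iv_i\Big):v\in\{-1,1\}^g\Big\}$$

is a projection of a flow polytope of size $O(g)$ whose paths track the running parity (Carr & Konjevod, 2005). Define

$$Q(y)=\max\{b^\top y:\ b\in[-1,1]^d,\ s\in R,\ (b_{G_j},s_j)\in\Pi\text{ for all }j\}.$$

Linear programming duality puts $Q$ in the form of equation 1, with polynomial size.

Suppose the formula is unsatisfiable. For each $s\in R$, rounding to signs violates some clause. Its three literal values are nonpositive and sum to at least $-1$, so some $|s_j|\le1/3$.

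Every $(v,s')\in\Pi$ satisfies $1-|s'|\le\sum_i(1-|v_i|)$. To see this, represent the point by a distribution on sign vectors. The probability of differing from $\operatorname{sign}(v)$ is at most $\frac12\sum_i(1-|v_i|)$, and the parity is fixed outside this event.

Consequently, every feasible slope has $\|b\|^2\le\|b\|_1\le d-2/3$. For either choice of $U$, we have $h(b)\le\rho\sqrt d\,\|b\|\le\rho(d-1/3)$. Thus

$$H(z)\le\|z\|_1+\rho d-\rho/3. \tag{18}$$

Suppose instead that $s$ is a satisfying sign vector. Start with $b=\operatorname{sign}(z)$. In each group whose parity differs from $s_j$, flip the coordinate attaining $m_j=\min_{i\in G_j}|z_i|$. The resulting slope is feasible and has $h(b)=\rho d$.

The inequality $\Pr\{|z_i|>\sigma y\}\le e^{-y\sqrt{2/\pi}}$ gives $\mathbb E\,m_j\le3\sigma p/d$. By Markov's inequality, with probability at least $0.9$,

$$H(z)\ge\|z\|_1+\rho d-2\sum_jm_j\ge\|z\|_1+\rho d-\frac{60\sigma p^2}{d}\ge\|z\|_1+\rho d-\rho/10. \tag{19}$$

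Sample $z$, run the hypothetical algorithm, and accept if the returned scenario costs more than $\|z\|_1+\rho d-\rho/4$. By equation 18, unsatisfiable formulas are rejected. By equation 19, satisfiable formulas are accepted with probability at least $2/3-0.1$. These margins allow the sampling and comparison to be carried out with polynomially many bits. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □
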